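# A Short Proof of the Polynomial Solvability of Distributionally Robust k-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributionally robust $k$-sum optimization, one chooses a feasible set of elements to minimize the worst-case expectation of the sum of its $k$ largest costs. Dhara and Natarajan studied nonnegative costs with given finitely supported marginals and arbitrary dependence. They proved that this problem is solvable in polynomial time whenever the deterministic minimum sum problem is. This paper gives a short, self-contained proof of their theorem and of its $\varepsilon$-approximation version, under the same assumptions. By exchanging one cost between two scenarios, we show that under any worst-case distribution a single number lies between the $k$th and the $(k+1)$st largest cost with probability one. Trying every candidate for this number solves the problem. The proof uses no duality theorem, no polyhedral theory and no construction of an extremal distribution.

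## 1 Introduction

Let $\mathcal N=\{1,\dots,n\}$ be a set of elements, and let the nonempty set $\mathcal X\subseteq\{0,1\}^n$ describe the feasible selections. Given costs $\mathbf c\in\mathbb R^n_+$, the *minimum sum problem* is to minimize $\sum_i c_ix_i$ over $\mathcal X$. For an integer $1\le k\le n$, the *$k$-sum problem* charges a selection only for its $k$ most expensive elements, or for all of them if there are fewer than $k$:

$$
\min_{\mathbf x\in\mathcal X} S(\mathbf x,\mathbf c),\qquad\text{where}\quad S(\mathbf x,\mathbf c)=\max_{I\subseteq\mathcal N,\ |I|\le k}\ \sum_{i\in I}c_ix_i. \tag{1.1}
$$

The extreme cases $k=1$ and $k=n$ are the bottleneck problem and the minimum sum problem.

Gupta and Punnen [5] and Punnen and Aneja [15] reduced (1.1) to $O(n)$ minimum sum problems. Dhara and Natarajan [4, Theorem 2] showed that a polynomial reduction still exists when the costs are random with known finitely supported marginals, and an adversary chooses their dependence. The difficult step is to evaluate the adversary's problem exactly, since it is a linear program with exponentially many variables. For this step they quote a general theorem on tight bounds with given marginals, which they then specialize by linear programming duality.

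The contribution of this paper is to replace that step by a one-paragraph exchange argument (Proposition 1). The theorems, the formula for the worst-case cost and the algorithm are those of [4].

Section 2 states the robust problem and reviews earlier work. Section 3 contains the whole proof and relies on none of the cited results. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2 Literature Review

Suppose that the cost $\tilde c_i$ has a given distribution $P_i$ on a finite set $\Omega_i\subset\mathbb R_+$. We call the points of $\Omega=\Omega_1\times\dots\times\Omega_n$ *scenarios*. The *Fréchet class* $\mathbb P$ consists of all distributions on $\Omega$ with marginals $P_1,\dots,P_n$. The problem of [4] is:

$$
\min_{\mathbf x\in\mathcal X} Z(\mathbf x),\qquad\text{where}\quad Z(\mathbf x)=\max_{P\in\mathbb P}\ \mathbb E_P\,S(\mathbf x,\tilde{\mathbf c}). \tag{2.1}
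$$

For $k=1$, the inner problem goes back to the maximally dependent random variables of Lai and Robbins [6]. Lin, Sun and Wang [7] give a recent treatment of that case and also study other individual order statistics. Meilijson and Nadas [9] found the tight bound on the expected maximum of a family of subset sums. Their approach was developed by Bertsimas, Natarajan and Teo [1], Natarajan, Shi and Toh [10], and Chen et al. [3], and it is the starting point of [4]. Xie, Zhang and Ahmed [17] later studied bottleneck and $k$-sum objectives under Wasserstein ambiguity.

Three ideas used below are borrowed.

(a) Inequality (3.3) is the familiar threshold bound on a sum of largest terms. See Lai and Robbins [6] for $k=1$ and Ogryczak and Tamir [11] for general $k$.

(b) Solving one minimum sum problem per threshold is the method of [4, 15] and of Bertsimas and Sim [2].

(c) Exchanging coordinates between two scenarios is a standard way to alter a distribution while keeping its marginals. It appears in Tchen [16], in the rearrangement algorithm of Puccetti and Rüschendorf [14], and in the monotonicity conditions of optimal transport (see Pass [13]).

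What is added here is the choice of exchange in Proposition 1, which shows directly that the bound in (a) is tight. We are not aware of an earlier proof of the theorem along these lines.

## 3 Distributionally Robust k-Sum Optimization

Write $[z]^+=\max(z,0)$ and define:

$$
\Lambda=\{0\}\cup\Omega_1\cup\dots\cup\Omega_n,\qquad h_i(\lambda)=\mathbb E_{P_i}[\tilde c_i-\lambda]^+,\qquad L(\mathbf x,\lambda)=k\lambda+\sum_{i=1}^n h_i(\lambda)x_i. \tag{3.1}
$$

These quantities depend on the distribution only through its marginals. We first show that $Z(\mathbf x)$ is the least of the numbers $L(\mathbf x,\lambda)$ with $\lambda\in\Lambda$, and then minimize over $\mathbf x$.

### 3.1 Structure of Worst-Case Distributions

Fix $\mathbf x\in\mathcal X$. For a scenario $\mathbf c$, let $c_{[1]}\ge\dots\ge c_{[n]}$ be the products $c_1x_1,\dots,c_nx_n$ in sorted order, and put $c_{[n+1]}=0$. We abbreviate $S(\mathbf x,\mathbf c)=c_{[1]}+\dots+c_{[k]}$ to $S(\mathbf c)$.

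The class $\mathbb P$ is a closed and bounded subset of $\mathbb R^\Omega$, and it contains the product distribution. The linear function $P\mapsto\mathbb E_P S(\tilde{\mathbf c})$ therefore has a maximizer in $\mathbb P$. We call any maximizer a *worst-case distribution* for $\mathbf x$.

**Proposition 1.** *If the scenarios $\mathbf a$ and $\mathbf b$ have positive probability under a worst-case distribution $P$ for $\mathbf x$, then $b_{[k+1]}\le a_{[k]}$.*

*Proof.* Suppose that $b_{[k+1]}>a_{[k]}$. Then $k<n$ and $\mathbf a\ne\mathbf b$. Let $A$ index the $k$ largest products $a_jx_j$, and let $B$ index the $k+1$ largest products $b_jx_j$, with ties broken arbitrarily. Since $|B|>|A|$, there is an index $i\in B\setminus A$. Exchange $a_i$ and $b_i$, and call the resulting scenarios $\mathbf a'$ and $\mathbf b'$.

In $\mathbf a'$, sum over $A$ with its cheapest member replaced by $i$. In $\mathbf b'$, sum over $B\setminus\{i\}$. Both sets have $k$ elements, so:

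$$
S(\mathbf a')\ \ge\ S(\mathbf a)-a_{[k]}+b_ix_i,\qquad S(\mathbf b')\ \ge\ S(\mathbf b)+b_{[k+1]}-b_ix_i. \tag{3.2}
$$

Adding gives $S(\mathbf a')+S(\mathbf b')>S(\mathbf a)+S(\mathbf b)$. Now move probability $\min\{P(\mathbf a),P(\mathbf b)\}>0$ from $\mathbf a$ to $\mathbf a'$, and the same amount from $\mathbf b$ to $\mathbf b'$. No marginal changes, because in each coordinate $\mathbf a'$ and $\mathbf b'$ carry the same two values as $\mathbf a$ and $\mathbf b$. The expected cost strictly increases, which contradicts the choice of $P$. □

**Proposition 2.** *For every $\mathbf x\in\mathcal X$, we have $Z(\mathbf x)=\min_{\lambda\in\Lambda}L(\mathbf x,\lambda)$.*

*Proof.* For every scenario $\mathbf c$ and every $\lambda\ge0$:

$$
S(\mathbf c)=k\lambda+\sum_{j=1}^k(c_{[j]}-\lambda)\ \le\ k\lambda+\sum_{j=1}^n[c_{[j]}-\lambda]^+=k\lambda+\sum_{i=1}^n[c_i-\lambda]^+x_i, \tag{3.3}
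$$

where the last step uses $x_i\in\{0,1\}$ and $\lambda\ge0$. Equality holds throughout if $c_{[k+1]}\le\lambda\le c_{[k]}$.

Taking expectations in (3.3) under a worst-case distribution $P$ gives $Z(\mathbf x)\le L(\mathbf x,\lambda)$. Now let $\lambda$ be the largest value of $b_{[k+1]}$ over the scenarios $\mathbf b$ with $P(\mathbf b)>0$. Then $\lambda\in\Lambda$, and Proposition 1 gives $c_{[k+1]}\le\lambda\le c_{[k]}$ whenever $P(\mathbf c)>0$. For this $\lambda$, (3.3) is an equality with probability one, so $Z(\mathbf x)=L(\mathbf x,\lambda)$. □

The next example illustrates the exchange and is not needed for the proof.

**Example 1.** *Let $n=3$, $k=2$ and $\mathbf x=(1,1,1)$, with costs uniform on $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. Giving probability $1/2$ to each of $\mathbf a=(1,2,3)$ and $\mathbf b=(4,5,6)$ yields expected cost $8$. This is not the worst case, since $b_{[3]}=4>2=a_{[2]}$.*

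*Here $B\setminus A=\{1\}$. The exchange produces $(4,2,3)$ and $(1,5,6)$, with expected cost $9$. In both new scenarios, $\lambda=2$ lies between the second and third largest costs. Hence $Z(\mathbf x)=L(\mathbf x,2)=9$.*

### 3.2 Polynomial Time Solvability and ε-Approximation

In statements about running time, each marginal is given as a list of rational values and probabilities.

**Theorem 1** (Dhara and Natarajan [4, Theorem 2]). *Suppose that the minimum sum problem over $\mathcal X$ with nonnegative costs is solvable in polynomial time. Then so is problem (2.1), where $k$ and the finitely supported marginals on $\mathbb R_+$ are part of the input.*

*Proof.* For each $\lambda\in\Lambda$, find an optimal solution $\mathbf x^\lambda$ of the minimum sum problem with the nonnegative costs $h_i(\lambda)$. Choose $\mu\in\Lambda$ to minimize $L(\mathbf x^\mu,\mu)$, and return $\mathbf x^\mu$. For all $\mathbf x\in\mathcal X$ and $\lambda\in\Lambda$:

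$$
Z(\mathbf x^\mu)\ \le\ L(\mathbf x^\mu,\mu)\ \le\ L(\mathbf x^\lambda,\lambda)\ \le\ L(\mathbf x,\lambda). \tag{3.4}
$$

The three inequalities follow from Proposition 2, the choice of $\mu$ and the choice of $\mathbf x^\lambda$. Minimizing the right side over $\lambda$ gives $Z(\mathbf x^\mu)\le Z(\mathbf x)$, again by Proposition 2. Thus $\mathbf x^\mu$ is optimal.

The algorithm solves $|\Lambda|\le1+\sum_i|\Omega_i|$ minimum sum problems. Each cost $h_i(\lambda)=\sum_{v\in\Omega_i}P_i(v)[v-\lambda]^+$ has polynomial encoding length and is computable in polynomial time. The total running time is therefore polynomial. □

The same argument gives the approximation result.

**Theorem 2** (Dhara and Natarajan [4, Theorem 3]). *Let $\varepsilon\ge0$. Suppose that the minimum sum problem over $\mathcal X$ with nonnegative costs can be approximated within a factor $1+\varepsilon$ in polynomial time. Then so can problem (2.1), with input as in Theorem 1.*

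*Proof.* Run the same algorithm with approximate solutions $\mathbf x^\lambda$. The first two inequalities of (3.4) are unaffected. Since $k\lambda\ge0$, the third becomes $L(\mathbf x^\lambda,\lambda)\le(1+\varepsilon)L(\mathbf x,\lambda)$. Minimizing over $\lambda$ gives $Z(\mathbf x^\mu)\le(1+\varepsilon)Z(\mathbf x)$ for all $\mathbf x\in\mathcal X$. □

**Remark 1.** *Nonnegativity of the random costs, which is also assumed in [4], is only a convenience. If negative values are allowed, with $S$ still defined by (1.1), replace every product $c_ix_i$ in Section 3.1 by $[c_i]^+x_i$ and delete the negative numbers from $\Lambda$. The proofs are otherwise unchanged.*

## 4 Comparison with Earlier Proofs

The earlier routes to Proposition 2 that we know of are of two kinds.

(a) **Duality.** The proof in [4] starts from the tight bound of [1, 9, 10], quoted without proof, which expresses $Z(\mathbf x)$ as a minimum over $n$ real variables. It then uses total unimodularity and linear programming duality, eliminates $2n$ auxiliary variables, and places the remaining variable at a breakpoint of a piecewise linear function. The distribution that attains the bound [4, Section 3.1] is built from an optimal dual solution, a convex decomposition into extreme points and a mixture of conditional distributions.

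(b) **Explicit coupling.** For $k=1$, an extremal distribution can be built directly [6]; see [7, Propositions 4 and 5 and Theorem 2]. One locates a threshold from the marginal distribution functions and splits the atoms there so that the tail probabilities sum to one. One then realizes the tails as disjoint events, defines the variables on and off these events, and checks the marginals and the value. For general $k$, the tail events must also be arranged to overlap exactly $k$ at a time, for instance by Madow's systematic sampling [8].

Both routes design a joint distribution to fit a previously chosen threshold or dual solution. Related tail probability bounds are likewise obtained by duality and mixture constructions [12]. Section 3 works in the opposite order: it takes any worst-case distribution and reads the threshold from it. There is then no distribution to design and no atom to split. The breakpoint argument also disappears, because the threshold is by definition a cost value or zero. What remains is the existence of a maximizer, the fact that a set of size $k+1$ is not contained in a set of size $k$, and the inequalities (3.2) and (3.3).

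The earlier methods do give more in other respects. They exhibit a worst-case distribution and cover marginals with infinite support, and the bound in (a) applies to other objectives. Theorems 1 and 2 require none of this.

## 5 Conclusions

For finitely supported marginals, a single exchange shows that every worst-case distribution for the $k$-sum objective has a threshold shared by all scenarios of positive probability. This is enough to prove the theorem of Dhara and Natarajan that polynomial time solvability passes from the minimum sum problem to the distributionally robust $k$-sum problem, as well as their approximation result. The proof covers every $k$ and every feasible set, and it uses the same number of minimum sum problems as the original.
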